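# Conditions for Linear Convergence to the Global Minimizer in Second-Order Least Squares Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second-order least squares (SLS) estimator in linear regression is the global minimizer of a non-convex quartic. Wang, Kong and Wang proposed an alternate updating (AU) method for this problem and proved that its accumulation points are stationary. We give conditions under which the whole AU sequence converges linearly to the unique global minimizer. For positive definite weights and a full-rank design, one matrix inequality at one stationary point guarantees this from every initial point. For the usual two-stage weights and i.i.d. errors with four moments, the conclusion holds with probability tending to one when the method starts at the ordinary least squares (OLS) estimator, under explicit conditions on the design that allow a growing number of predictors. Under the same conditions it holds from every initial point if the efficiency factor of SLS over OLS is less than 9. The constant 9 cannot be increased. For one-way layouts and efficiency factors below 3, our restriction on the dimension for arbitrary initial points is sharp up to a logarithm. For unrestricted data and weights the problem is NP-hard.

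**Key words:** *second-order least squares estimation, global optimality condition, alternate updating method, linear convergence*

**Mathematics Subject Classification:** *62J05, 65K05, 90C26, 90C30*

## 1 Introduction

In regression with skewed errors, the squared responses carry information about the coefficients that ordinary least squares (OLS) does not use. The second-order least squares (SLS) estimator of Wang and Leblanc [14] recovers this information by fitting the first two conditional moments together. For centered predictors and optimal weights, it divides the asymptotic covariance of OLS by an efficiency factor $1+\lambda$, where $\lambda\ge0$ is defined in (2.3) below. This theory concerns the global minimizer of a non-convex objective, so one needs to know whether an algorithm finds that point.

Wang, Kong and Wang [15] introduced the alternate updating (AU) method for the linear model. Their main result, Theorem 4.2, states that the iterates are bounded, that successive differences vanish, and that every accumulation point is stationary. For descent methods of this kind, the Kurdyka–Łojasiewicz theory gives convergence of the whole sequence, even without a global Lipschitz constant [1, 7, 8]. However, the limit is only known to be stationary, and the rate depends on an exponent that must be found separately. More recently, Kil, Martsynyuk and Wang [10] proposed a reweighted quasi-Newton method for SLS and examined its stability by simulation. For a related estimating equation, Zabolotnii [16] obtained uniqueness of the root in a neighborhood of the true parameter. To our knowledge, no earlier result shows that the AU method computes the SLS estimator.

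Global guarantees are known for several neighboring problems. Forneron and Zhong [3] treat moment models under conditions on the Jacobian of the moments. Huang and Xu [5] prove strong convexity for affine phase retrieval with Gaussian measurements and a large offset. Mei, Bai and Montanari [11] transfer the landscape of a population risk to the empirical risk, and our fixed-dimensional argument follows the same principle. We also use two established ideas from optimization. One is the Lagrangian certificate for quadratically constrained problems, see for example [2]. The other is the passage from weak quasi-convexity [4] and quadratic growth to the Polyak–Łojasiewicz inequality, and then to a linear rate [9].

In this paper we keep the AU method unchanged and prove that it converges linearly to the unique global minimizer in the following situations.

1. For arbitrary positive definite weights and a full-rank design, this holds from every initial point if two explicit matrices satisfy $N\prec8M$ at one stationary point (Theorem 4.3).
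2. For i.i.d. data of fixed dimension and any positive definite weight function satisfying a moment condition, it holds from the OLS estimator, almost surely for large samples (Theorem 4.4).
3. For the two-stage weights and i.i.d. errors with four moments, it holds with probability tending to one from the OLS estimator, and from every initial point if $\lambda<8$ (Theorem 4.5). This requires one of three design conditions, which allow the dimension $p$ to grow with the sample size $n$. They cover $p=o(\sqrt n)$ for all designs with leverages $O(p/n)$, and $p=o(n/\log^2n)$ for Gaussian predictors and gamma errors.

Section 2 rewrites the optimization model, and Section 3 derives the global optimality conditions. Section 4 contains the convergence theorems. Section 5 shows by examples how far their hypotheses are needed, and Section 6 concludes.

## 2 The SLS Estimation and Optimization Model

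Let $y_i=\mathbf x_i^T\beta_{\rm true}+\varepsilon_i$ for $i=1,\dots,n$, where $\mathbf x_i\in\mathbb R^p$, $E(\varepsilon_i|\mathbf x_i)=0$ and $E(\varepsilon_i^2|\mathbf x_i)=\sigma^2>0$. We write $s$ for the variance parameter and $\gamma=(\beta,s)\in\Gamma:=\mathbb R^p\times\mathbb R_+$. The SLS problem is

$$Q^*:=\min_{\gamma\in\Gamma}Q(\gamma),\qquad Q(\gamma)=\sum_{i=1}^n\rho_i^TW_i\rho_i,\qquad \rho_i=\begin{pmatrix}y_i-\mathbf x_i^T\beta\\ y_i^2-(\mathbf x_i^T\beta)^2-s\end{pmatrix}.\tag{2.1}$$

As in [15], the $2\times2$ matrices $W_i$ are positive definite and $X=[\mathbf x_1,\dots,\mathbf x_n]^T$ has full column rank. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm.

Put

$$b_i=(W_i)_{2,2},\qquad a_i=\det W_i/b_i,\qquad m_i=-(W_i)_{1,2}/b_i,$$

$$r_i(\beta)=y_i-\mathbf x_i^T\beta,\qquad \omega_i(\beta)=m_i-2\mathbf x_i^T\beta,\qquad z_i(\gamma)=r_i^2-\omega_ir_i-s.$$

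Every triple $(a_i,b_i,m_i)$ with $a_i,b_i>0$ comes from a positive definite $W_i$. Since $z_i=y_i^2-(\mathbf x_i^T\beta)^2-s-m_ir_i$, completing the square gives

$$Q(\gamma)=\sum_i a_ir_i^2+\sum_ib_iz_i^2.\tag{2.2}$$

A bound on the first sum bounds $\beta$, and a bound on the second then bounds $s$. Hence every level set

$$\mathcal L(\gamma_0)=\{\gamma\in\Gamma:Q(\gamma)\le Q(\gamma_0)\}$$

is compact, and the minimum is attained. For fixed $\beta$, the minimizing value of $s$ is

$$s(\beta)=\max\Big\{0,\ \sum_ib_iz_i(\beta,0)\Big/\sum_ib_i\Big\}.$$

This function is Lipschitz on bounded sets.

Next we describe the weights used in practice. For i.i.d. errors with $\mu_j=E\varepsilon_i^j$, define

$$\kappa=\frac{\mu_3}{\sigma^2},\qquad \tau=\mu_4-\sigma^4-\frac{\mu_3^2}{\sigma^2},\qquad \lambda=\frac{\sigma^2\kappa^2}{\tau}.\tag{2.3}$$

The condition $\tau>0$ is the usual nondegeneracy condition of [14]. Symmetric errors have $\lambda=0$. Centered gamma errors with shape parameter $k_0$ have $\lambda=2/(1+k_0)$.

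Let $\tilde\beta$ be the OLS estimator and $e=y-X\tilde\beta$. Let $\tilde\sigma^2,\tilde\mu_3,\tilde\mu_4$ be the averages of $e_i^2,e_i^3,e_i^4$, define $\tilde\kappa,\tilde\tau$ from them as in (2.3), and put $\tilde\gamma=(\tilde\beta,\tilde\sigma^2)$. The *two-stage weights* of [14, 15] are

$$W_i=\begin{pmatrix}\tilde\sigma^2&\tilde\mu_3+2\tilde\sigma^2\mathbf x_i^T\tilde\beta\\ \tilde\mu_3+2\tilde\sigma^2\mathbf x_i^T\tilde\beta&\ \ \tilde\mu_4-\tilde\sigma^4+4\tilde\mu_3\mathbf x_i^T\tilde\beta+4\tilde\sigma^2(\mathbf x_i^T\tilde\beta)^2\end{pmatrix}^{-1}.$$

The matrix being inverted has determinant $\tilde\sigma^2\tilde\tau$. So these weights are positive definite when $\tilde\sigma^2,\tilde\tau>0$, and for every $i$,

$$a_i=a:=1/\tilde\sigma^2,\qquad b_i=b:=1/\tilde\tau,\qquad \omega_i(\tilde\beta)=\tilde\kappa.\tag{2.4}$$

## 3 Optimality

**Definition 3.1.** A point $\gamma=(\beta,s)\in\Gamma$ is *stationary* if $\nabla_\beta Q(\gamma)=0$ and $s=s(\beta)$.

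This is equivalent to [15, Definition 3.3], because the proximal mapping there is that of a smooth convex function. Every local minimizer is stationary.

Our conditions involve the $p\times p$ matrices

$$M(\gamma)=\sum_i\big(a_i-2b_iz_i(\gamma)\big)\mathbf x_i\mathbf x_i^T,\qquad N(\gamma)=\sum_ib_i\,\omega_i(\beta)^2\,\mathbf x_i\mathbf x_i^T\succeq0.$$

Their sum is $\frac12\nabla^2_\beta Q$; for the optimal weights compare [10, (13)]. We write $\|v\|_b^2=\sum_ib_iv_i^2$.

**Lemma 3.2.** *Given $\gamma=(\beta,s)$ and $\gamma'=(\beta+\delta,s+t)$, put $d=X\delta$ and $\Delta_i=d_i^2-\omega_i(\beta)d_i+t$. Then*

$$Q(\gamma')=Q(\gamma)+\langle\nabla Q(\gamma),\gamma'-\gamma\rangle+\delta^TM(\gamma)\delta+\|\Delta\|_b^2,\tag{3.1}$$

*where, with $r_i,\omega_i,z_i$ evaluated at $\gamma$,*

$$\langle\nabla Q(\gamma),\gamma'-\gamma\rangle=-2\sum_i(a_ir_i-b_i\omega_iz_i)d_i-2t\sum_ib_iz_i.\tag{3.2}$$

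*Moreover,*

$$M(\gamma')=M(\gamma)+2\sum_ib_i\Delta_i\mathbf x_i\mathbf x_i^T,\qquad N(\gamma')=N(\gamma)+4\sum_ib_i(\Delta_i-t)\mathbf x_i\mathbf x_i^T.\tag{3.3}$$

*Proof.* Passing from $\gamma$ to $\gamma'$ replaces $r_i$, $z_i$, $\omega_i$ by $r_i-d_i$, $z_i-\Delta_i$, $\omega_i-2d_i$. This gives (3.3). By (2.2),

$$Q(\gamma')-Q(\gamma)=\sum_i\big[-2a_ir_id_i+a_id_i^2-2b_iz_i(d_i^2-\omega_id_i+t)+b_i\Delta_i^2\big].$$

The terms linear in $(\delta,t)$ give (3.2), and the remaining terms give (3.1). □

**Theorem 3.3.** *Let $\nu>0$.*

*(i) If $\gamma=(\beta,s(\beta))$ and $M(\gamma)\succeq\nu I$, then $\|\nabla_\beta Q(\gamma)\|^2\ge4\nu\,(Q(\gamma)-Q^*)$.*

*(ii) If $\hat\gamma$ is stationary and $M(\hat\gamma)\succeq\nu I$, then $\hat\gamma$ is the unique global minimizer, and $Q(\gamma)-Q^*\ge\nu\|\beta-\hat\beta\|^2$ on $\Gamma$.*

*(iii) If, in addition to the hypotheses of (ii), $N(\hat\gamma)\preceq8\vartheta^2M(\hat\gamma)$ with $0\le\vartheta<1$, then every point $\gamma=(\beta,s(\beta))$ satisfies*

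$$\|\nabla_\beta Q(\gamma)\|^2\ge4\nu(1-\vartheta)^2\,(Q(\gamma)-Q^*).$$

*In particular, $\hat\gamma$ is then the only stationary point.*

*Proof.* (i) Since $s=s(\beta)$, we have $t\,\partial_sQ(\gamma)\ge0$ whenever $\gamma'\in\Gamma$. By (3.1),

$$Q(\gamma')-Q(\gamma)\ge\langle\nabla_\beta Q(\gamma),\delta\rangle+\nu\|\delta\|^2\ge-\frac{\|\nabla_\beta Q(\gamma)\|^2}{4\nu}.$$

Take $\gamma'$ to be a global minimizer.

(ii) The first inequality above, applied at $\hat\gamma$, gives global optimality and the growth bound. Every global minimizer therefore has $\beta=\hat\beta$, and hence $s=s(\hat\beta)$.

(iii) Apply Lemma 3.2 with base point $\hat\gamma$ and second point $\gamma$. Below, $M$, $N$ and $\omega_i$ are evaluated at $\hat\gamma$. We have

$$Q(\gamma)-Q^*=t\,\partial_sQ(\hat\gamma)+\delta^TM\delta+\|\Delta\|_b^2,\tag{3.4}$$

and all three terms are nonnegative. Differentiate this identity with respect to $\gamma$ in the direction $(\delta,2t)$. The derivative of $\Delta_i$ is $2d_i^2-\omega_id_i+2t=2\Delta_i+\omega_id_i$. Also $t\,\partial_sQ(\gamma)\le0$, because $s=s(\beta)$. Thus

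$$\langle\nabla_\beta Q(\gamma),\delta\rangle\ge2t\,\partial_sQ(\hat\gamma)+2\delta^TM\delta+4\|\Delta\|_b^2+2\sum_ib_i\Delta_i\omega_id_i.$$

By the Cauchy–Schwarz inequality,

$$\Big|\sum_ib_i\Delta_i\omega_id_i\Big|\le\|\Delta\|_b\sqrt{\delta^TN\delta}\le\sqrt8\,\vartheta\,\|\Delta\|_b\sqrt{\delta^TM\delta}\le\vartheta\big(\delta^TM\delta+2\|\Delta\|_b^2\big).$$

Together with (3.4), this yields

$$\langle\nabla_\beta Q(\gamma),\delta\rangle\ge2(1-\vartheta)(Q(\gamma)-Q^*).$$

The claim follows because $\|\delta\|^2\le(Q(\gamma)-Q^*)/\nu$ by (ii). □

Part (i) is also a stopping rule, since it bounds the gap to the global minimum by quantities computed at the current point.

## 4 Alternate Updating Method

The method of [15] writes $Q=h+g$ with $h(\beta)=\sum_i(W_i)_{1,1}r_i^2$. It takes a proximal gradient step in $\beta$, linearizing only $g$, and then minimizes in $s$. With $H=\nabla^2h=2\sum_i(W_i)_{1,1}\mathbf x_i\mathbf x_i^T$, it reads as follows.

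**Algorithm 1** (the AU method [15]). Fix $0<L_{\min}<L_{\max}$, $\alpha>1$, $c>0$ and $\gamma_0\in\Gamma$. For $k=0,1,\dots$:

**Step 1.** Choose $L\in[L_{\min},L_{\max}]$.

**Step 2.** Set $\beta^+=\beta_k-(H+LI)^{-1}\nabla_\beta Q(\gamma_k)$ and $s^+=s(\beta^+)$.

**Step 3.** If

$$Q(\beta^+,s^+)\le Q(\gamma_k)-\frac c2\|\beta^+-\beta_k\|^2-(s^+-s_k)^2\sum_ib_i,\tag{4.1}$$

set $\gamma_{k+1}=(\beta^+,s^+)$ and $L_k=L$. Otherwise replace $L$ by $\alpha L$ and return to Step 2.

### 4.1 Convergence for given data

The next lemma is essentially [15, Theorem 4.1]. We include the proof because it is used again later.

**Lemma 4.1.** *Each inner loop terminates, $\bar L:=\sup_kL_k<\infty$, and*

$$Q(\gamma_k)-Q(\gamma_{k+1})\ge\frac{c}{2(\|H\|+\bar L)^2}\|\nabla_\beta Q(\gamma_k)\|^2.\tag{4.2}$$

*Proof.* By compactness and (3.1), there are $G$ and $C_0$ such that, for $\gamma\in\mathcal L(\gamma_0)$ and $\|\delta\|\le1$, we have $\|\nabla_\beta Q(\gamma)\|\le G$ and

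$$Q(\beta+\delta,s)\le Q(\gamma)+\langle\nabla_\beta Q(\gamma),\delta\rangle+C_0\|\delta\|^2.\tag{4.3}$$

Suppose that $\gamma_k\in\mathcal L(\gamma_0)$. The trial step $\delta=\beta^+-\beta_k$ satisfies $\|\delta\|\le G/L$ and $\langle\nabla_\beta Q(\gamma_k),\delta\rangle\le-L\|\delta\|^2$. For $L\ge\max\{G,C_0+c\}$, it therefore lowers $Q$ by at least $c\|\delta\|^2$.

The function $Q(\beta^+,\cdot)$ is quadratic with leading coefficient $\sum_ib_i$. Minimizing it over $\mathbb R_+$ lowers $Q$ by at least a further $(s^+-s_k)^2\sum_ib_i$. So (4.1) holds for such $L$. By induction, all iterates lie in $\mathcal L(\gamma_0)$ and $\bar L<\infty$. Finally, (4.2) follows from (4.1) and Step 2. □

**Definition 4.2.** The AU method *solves* (2.1) *linearly from* $\gamma_0$ if (2.1) has a unique global minimizer $\hat\gamma$ and, for every AU sequence starting at $\gamma_0$, there are $\theta\in(0,1)$ and $C<\infty$ such that for all $k\ge1$,

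$$Q(\gamma_{k+1})-Q^*\le(1-\theta)(Q(\gamma_k)-Q^*),\qquad\|\gamma_k-\hat\gamma\|\le C(1-\theta)^{k/2}.$$

**Theorem 4.3.** *(i) If $M\succ0$ on $\mathcal L(\gamma_0)$, the AU method solves (2.1) linearly from $\gamma_0$.*

*(ii) If $N(\hat\gamma)\prec8M(\hat\gamma)$ at some stationary point $\hat\gamma$, the AU method solves (2.1) linearly from every $\gamma_0\in\Gamma$.*

*In both cases one may take*

$$\theta=\min\Big\{\frac12,\ \frac{2c\,\nu_0}{(\|H\|+\bar L)^2}\Big\}.\tag{4.4}$$

*In case (i), $\nu_0$ is the minimum over $\mathcal L(\gamma_0)$ of the least eigenvalue of $M$. In case (ii), $\nu_0=\nu(1-\vartheta)^2$ with $\nu,\vartheta$ as in Theorem 3.3(iii).*

*Proof.* In case (i), a global minimizer is stationary and lies in $\mathcal L(\gamma_0)$, so Theorem 3.3(ii) applies to it. In case (ii), $0\preceq N(\hat\gamma)\prec8M(\hat\gamma)$ implies the hypotheses of Theorem 3.3(iii) for some $\nu$ and $\vartheta$. In both cases the global minimizer is unique.

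For $k\ge1$ we have $s_k=s(\beta_k)$. Part (i) or part (iii) of Theorem 3.3 then gives

$$\|\nabla_\beta Q(\gamma_k)\|^2\ge4\nu_0(Q(\gamma_k)-Q^*).$$

With (4.2), this proves the contraction of $Q(\gamma_k)-Q^*$. The bound on the iterates follows from $\nu_0\|\beta_k-\hat\beta\|^2\le Q(\gamma_k)-Q^*$ and the Lipschitz continuity of $s(\cdot)$ on bounded sets. □

### 4.2 General weights in fixed dimension

**Theorem 4.4.** *Let $p$ be fixed, let $(\mathbf x_i,\varepsilon_i)$ be i.i.d., and let $W_i=W(\mathbf x_i)\succ0$ for a fixed function $W$. Suppose that $E\,\mathbf x_1\mathbf x_1^T$ is finite and nonsingular, and that*

$$E\big[\|W_1\|(1+\|\mathbf x_1\|^4+\varepsilon_1^4)\big]<\infty.$$

*Then, almost surely for all large $n$, the AU method solves (2.1) linearly from the OLS estimator $\tilde\gamma$. If moreover*

$$N_0:=E\big[b_1\omega_1(\beta_{\rm true})^2\mathbf x_1\mathbf x_1^T\big]\prec8M_0,\qquad\text{where }M_0:=E\big[a_1\mathbf x_1\mathbf x_1^T\big],$$

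*then, almost surely for all large $n$, it does so from every initial point.*

*Proof.* The numbers $a_i$, $b_i$, $b_i|m_i|$ and $b_im_i^2$ are at most $\|W_i\|$. Hence $Q/n$, $M/n$ and $N/n$ are polynomials in $\gamma$ of degree at most four whose coefficients are averages of integrable i.i.d. variables. By the strong law, these coefficients converge almost surely, and $\tilde\gamma\to\gamma_{\rm true}=(\beta_{\rm true},\sigma^2)$.

At $\gamma_{\rm true}$, both $r_i$ and $z_i$ have conditional mean zero. Therefore

$$\nabla Q(\gamma_{\rm true})/n\to0,\qquad M(\gamma_{\rm true})/n\to M_0\succ0,\qquad N(\gamma_{\rm true})/n\to N_0.$$

Also $Q(\tilde\gamma)-Q(\gamma_{\rm true})=o(n)$.

Apply Lemma 3.2 with base point $\gamma_{\rm true}$ and second point $\gamma\in\mathcal L(\tilde\gamma)$. Put $R^2=\|\delta\|^2+\|\Delta\|_b^2/n$. Taking $\|\cdot\|_b$ norms in $t=\Delta_i-d_i^2+\omega_id_i$ gives $|t|\le C(R+R^2)$ for large $n$. So (3.1) gives

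$$R^2\le o(1)(1+R+R^2),$$

uniformly in $\gamma\in\mathcal L(\tilde\gamma)$. Thus $\mathcal L(\tilde\gamma)$ shrinks to $\gamma_{\rm true}$, and $M/n\to M_0$ and $N/n\to N_0$ uniformly on it. This set contains a global minimizer, which is stationary. Both claims now follow from Theorem 4.3. □

### 4.3 Two-stage weights in growing dimension

From now on, $p$, $X$ and $\beta_{\rm true}$ may depend on $n$. Let $P$ be the orthogonal projection onto the column space of $X$, and let $\ell=\max_iP_{ii}\ge p/n$ be the largest leverage.

**Assumption 1.** The errors are i.i.d. and independent of $X$. Their law does not depend on $n$, and it has mean zero, $\sigma^2>0$, $\mu_4<\infty$ and $\tau>0$. The weights are the two-stage weights.

**Assumption 2.** One of the following holds.

(A) $X$ is nonrandom and $p\ell\to0$.

(B) $X$ is nonrandom, $\lambda<2$, and $\ell\,(\log n)\max_i\varepsilon_i^2\to0$ in probability.

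(C) The $\mathbf x_i$ are i.i.d. with a nonsingular second moment matrix. There is a constant $K$, independent of $n$, such that $E\exp\{(\mathbf x_1^Tw)^2/K^2\}\le2$ whenever $E(\mathbf x_1^Tw)^2=1$. Moreover, $p(\log n+\max_i\varepsilon_i^2)/n\to0$ in probability.

Condition (A) goes back to Huber [6]. Each of the three conditions implies $p/n\to0$, and none restricts $\beta_{\rm true}$.

**Theorem 4.5.** *Under Assumptions 1 and 2, the following hold with probability tending to one.*

*(i) The AU method solves (2.1) linearly from the OLS estimator $\tilde\gamma$.*

*(ii) If $\lambda<8$, problem (2.1) has exactly one stationary point, and the AU method solves it linearly from every initial point.*

Condition (C) allows Gaussian predictors with or without an intercept. For these predictors, both conclusions hold for all three error laws simulated in [15], in the following ranges.

| Error law | $\lambda$ | Sufficient condition |
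|---|---|---|
| normal | $0$ | $p=o(n/\log n)$ |
| centered $\chi^2(3)$ | $4/5$ | $p=o(n/\log^2n)$ |
| $t(5)$ | $0$ | $p=o(n^{3/5})$ |

To prove the theorem, put $f=P\varepsilon$, so that $e=\varepsilon-f$. Products and powers of vectors are taken entrywise, and scalars are identified with constant vectors. Let $\mathcal V$ be the unit sphere of the column space of $X$, and define

$$\|\xi\|_X=\max_{v\in\mathcal V}\Big|\sum_i\xi_iv_i^2\Big|,\qquad\chi=\max_{|B|\le p}\ \max_{v\in\mathcal V}\sum_{i\in B}v_i^2.$$

If $u_i^T$ are the rows of a matrix whose columns form an orthonormal basis of that space, then $\|\xi\|_X=\|\sum_i\xi_iu_iu_i^T\|$ and $\|u_i\|^2=P_{ii}$.

**Lemma 4.6.** *Under Assumptions 1 and 2, the quantities $\|\varepsilon\|_X$, $\|\varepsilon^2-\sigma^2\|_X$ and $\|f\|_\infty$ are $o_P(1)$. In cases (A) and (C), also $\chi=o_P(1)$.*

*Proof.* Let $\xi$ denote either $\varepsilon$ or $\varepsilon^2-\sigma^2$. Its entries are i.i.d., centered and square integrable.

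*Case (A).* The expected squared Frobenius norm of $\sum_i\xi_iu_iu_i^T$ is $E\xi_1^2\sum_iP_{ii}^2=O(p\ell)$. Also $\|f\|_\infty^2\le\ell\|f\|^2=O_P(p\ell)$ and $\chi\le p\ell$.

*Case (B).* Choose nonrandom $T_n\ge1$ with $\ell T_n^2\log n\to0$ and $\Pr(\max_i|\varepsilon_i|>T_n)\to0$. Then $n\Pr(|\varepsilon_1|>T_n)\to0$. The variables $\xi_i'=\xi_i\mathbf 1\{|\varepsilon_i|\le T_n\}$ all equal $\xi_i$ with probability tending to one. By the Cauchy–Schwarz inequality, $E\xi_i'=o(n^{-1/2})$.

We use the matrix Bernstein inequality [12]. If $Z_i$ are independent, centered, symmetric $p'\times p'$ matrices with $\|Z_i\|\le R$ and $\|\sum_iEZ_i^2\|\le V$, then

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|>\eta\Big)\le2p'\exp\Big(-\frac{\eta^2}{2V+2R\eta/3}\Big).$$

Apply it to $Z_i=(\xi_i'-E\xi_i')u_iu_i^T$. With $\xi=\varepsilon$, apply it also, for each $j$, to the scalars $Z_i=P_{ji}(\xi_i'-E\xi_i')$. In all these cases $V=O(\ell)$ and $R=O(\ell T_n^2)$. So for fixed $\eta>0$, each probability is $o(1/n)$. The means contribute $o(n^{-1/2})$ to $\|\xi\|_X$ and $o(n^{-1/2})\sqrt{n\ell}$ to $f_j$. A union bound completes this case.

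*Case (C).* The quantities in the lemma depend on $X$ only through its column space, so we may assume $E\,\mathbf x_1\mathbf x_1^T=I$. For nonrandom $\zeta\in\mathbb R^n$ and $u>0$, with probability at least $1-2e^{-u}$,

$$\Big\|\sum_i\zeta_i(\mathbf x_i\mathbf x_i^T-I)\Big\|\le C_K\big(\|\zeta\|\sqrt{p+u}+\|\zeta\|_\infty(p+u)\big).\tag{4.5}$$

This is Bernstein's inequality for weighted sums of sub-exponential variables, combined with a $1/4$-net of the sphere of size at most $9^p$; see [13, Sections 2.8 and 4.4].

Taking $\zeta=1$ gives $\|X^TX/n-I\|=o_P(1)$. Conditioning on $\varepsilon$ and taking $\zeta=\xi$ then gives

$$\|\xi\|_X=O_P\Big(\frac{|\sum_i\xi_i|}n+\sqrt{\frac pn}+\frac pn\|\xi\|_\infty\Big)=o_P(1).$$

Taking for $\zeta$ the indicators of the at most $n^p$ sets of size $p$, with $u=2p\log n$, gives $\chi=O_P(p\log n/n)=o_P(1)$. The indicators of single points, with $u=2\log n$, give $\max_i\|\mathbf x_i\|^2=O_P(p+\log n)$. Since $\max_i|\varepsilon_i|=O_P(n^{1/4})$, it follows from (C) that

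$$\ell\max_i|\varepsilon_i|=o_P(1),\qquad\max_i\|\mathbf x_i\varepsilon_i\|=O_P(\sqrt{np}).$$

It remains to bound $f$. Let

$$\delta_{(i)}=(X^TX-\mathbf x_i\mathbf x_i^T)^{-1}(X^T\varepsilon-\mathbf x_i\varepsilon_i),$$

with $\delta_{(i)}=0$ if the matrix is singular. With probability tending to one, all these matrices are $\succeq(n/2)I$, and then

$$f_i=P_{ii}\varepsilon_i+(1-P_{ii})\,\mathbf x_i^T\delta_{(i)}.$$

As $E\|X^T\varepsilon\|^2=\sigma^2np$, we have $\max_i\|\delta_{(i)}\|=O_P(\sqrt{p/n})$. The vector $\delta_{(i)}$ is independent of $\mathbf x_i$. So with probability at least $1-2/n$, we have $|\mathbf x_i^T\delta_{(i)}|\le K\sqrt{2\log n}\,\|\delta_{(i)}\|$ for all $i$. Hence $\|f\|_\infty=o_P(1)$. □

*Proof of Theorem 4.5.* The proof has three steps.

*Step 1: the residuals at the OLS estimator.* Conditionally on $X$, we have $Ef_i^4\le3\mu_4P_{ii}^2$, and hence $E\varepsilon_i^2f_i^2\le\sqrt3\,\mu_4P_{ii}$. Therefore

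$$\sum_if_i^4=O_P(p),\qquad\|e^2-\varepsilon^2\|^2=O_P(p).$$

Since $p/n\to0$, the first bound and Hölder's inequality show that $\tilde\sigma^2,\tilde\mu_3,\tilde\mu_4$ are consistent. In particular, the weights are positive definite with probability tending to one, and

$$a\to\sigma^{-2},\qquad b\to\tau^{-1},\qquad b\tilde\kappa^2\to\lambda\sigma^{-2}\qquad\text{in probability}.\tag{4.6}$$

By (2.4), $\tilde z:=z(\tilde\gamma)=e^2-\tilde\kappa e-\tilde\sigma^2$. Let $\bar z$ be the average of its entries. We claim that

$$\|\tilde z\|_X=o_P(1),\qquad\|P\tilde z\|=O_P(\sqrt p),\qquad\bar z=O_P(n^{-1/2}).\tag{4.7}$$

For the first claim, write

$$\tilde z=(\varepsilon^2-\sigma^2)-\tilde\kappa\varepsilon+(\sigma^2-\tilde\sigma^2)+f\,(f-2\varepsilon+\tilde\kappa).$$

The $i$th entry of the last term is at most $\|f\|_\infty(\|f\|_\infty+|\tilde\kappa|+1+\varepsilon_i^2)$ in absolute value. So Lemma 4.6 shows that each of the four terms is $o_P(1)$ in $\|\cdot\|_X$.

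For the second claim, let $J$ be the orthogonal projection that subtracts the mean of a vector. Since $Pe=0$,

$$P\tilde z=PJ(e^2-\varepsilon^2)+PJ(\varepsilon^2-\sigma^2),$$

and the last vector has expected squared norm at most $\mu_4p$.

For the third claim, $n\bar z=-\tilde\kappa\sum_ie_i$ and $E(\sum_ie_i)^2\le\sigma^2n$.

*Step 2: the level set.* Apply Lemma 3.2 with base point $\tilde\gamma$ and second point $\gamma\in\mathcal L(\tilde\gamma)$. Here $\Delta=d^2-\tilde\kappa d+t$ and $e^Td=0$. By (3.1) and (3.2),

$$(a-2b\|\tilde z\|_X)\|d\|^2+b\|\Delta\|^2\le2b|\tilde\kappa|\,\|P\tilde z\|\,\|d\|+2b|\bar z|\,n|t|.$$

Summing the entries of $\Delta$ gives

$$n|t|\le\sqrt n\,\|\Delta\|+|\tilde\kappa|\sqrt n\,\|d\|+\|d\|^2.$$

Insert this into the previous inequality and use (4.6) and (4.7). Uniformly on $\mathcal L(\tilde\gamma)$, we obtain

$$\|d\|^2+\|\Delta\|^2=O_P(p),\qquad t=O_P(\sqrt{p/n})=o_P(1).\tag{4.8}$$

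*Step 3: the matrix inequalities.* Let $v=Xw\in\mathcal V$ and $\Phi=\sum_i(d_i^2-\tilde\kappa d_i)v_i^2$. By (3.3),

$$w^TM(\gamma)w=a-2b\sum_i\tilde z_iv_i^2+2bt+2b\Phi,\qquad w^TN(\gamma)w=b\tilde\kappa^2+4b\Phi.$$

Thus, uniformly in $\gamma\in\mathcal L(\tilde\gamma)$ and $v\in\mathcal V$,

$$\begin{aligned}w^TM(\gamma)w&=\sigma^{-2}+2b\Phi+o_P(1),\\ w^T\big(M(\gamma)-\tfrac18N(\gamma)\big)w&=\sigma^{-2}(1-\lambda/8)+\tfrac32b\Phi+o_P(1).\end{aligned}\tag{4.9}$$

We always have $d_i^2-\tilde\kappa d_i\ge-\tilde\kappa^2/4$. So both expressions in (4.9) are at least $\sigma^{-2}(1-\lambda/2)-o_P(1)$, which suffices in case (B).

In cases (A) and (C), fix $\eta>0$. At most $\|d\|^2/\eta^2$ indices have $|d_i|>\eta$. Splitting them into sets of size at most $p$ gives

$$\Phi\ge-|\tilde\kappa|\eta-\frac{\tilde\kappa^2}4\Big(1+\frac{\|d\|^2}{p\eta^2}\Big)\chi.$$

The last term is $o_P(1)$ by (4.8) and Lemma 4.6. Since $\eta$ is arbitrary, $\Phi\ge-o_P(1)$ uniformly.

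Hence in every case, with probability tending to one, $M\succ0$ on $\mathcal L(\tilde\gamma)$. If $\lambda<8$, then also $N\prec8M$ on that set. The set contains a global minimizer, which is stationary. Theorems 3.3 and 4.3 complete the proof. □

In general, $\theta$ depends on the data. For well-conditioned problems it can be taken independent of their size.

**Corollary 4.7.** *Suppose that Assumption 1 and condition (A) hold, that $\alpha$ is fixed, and that $\|X\beta_{\rm true}\|_\infty$ is bounded. Suppose also that $c/n$, $L_{\max}/n$ and the eigenvalues of $X^TX/n$ stay in a fixed compact subset of $(0,\infty)$. Then there is $\theta>0$, independent of $n$ and $p$, such that Theorem 4.5(i) holds with this $\theta$.*

*Proof.* By (4.8), $\|X(\beta-\tilde\beta)\|_\infty^2\le\ell\|d\|^2=o_P(1)$ uniformly on $\mathcal L(\tilde\gamma)$. So $\Phi=o_P(1)$ in (4.9). Hence there is a constant $C$ such that, with probability tending to one, on all of $\mathcal L(\tilde\gamma)$,

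$$\|X(\beta-\tilde\beta)\|_\infty<\tfrac12,\qquad\max_i|\omega_i|\le C,\qquad C^{-1}nI\preceq M\preceq CnI.\tag{4.10}$$

Since $(W_i)_{1,1}=a+b(\tilde\kappa+2\mathbf x_i^T\beta_{\rm true}+2f_i)^2$, we may also assume $\|H\|\le Cn$. By (3.1) and (4.10), inequality (4.3) holds with $C_0=C'n$ for a constant $C'$, whenever $\gamma\in\mathcal L(\tilde\gamma)$ and $\|X\delta\|_\infty\le1$.

Let $\delta$ be a trial step at $\gamma_k$ with $L\ge C'n+c$, and suppose that $\|X\delta\|_\infty>1$. Then $\delta'=\delta/\|X\delta\|_\infty$ satisfies $\langle\nabla_\beta Q(\gamma_k),\delta'\rangle\le-L\|\delta'\|^2$. By (4.3), $(\beta_k+\delta',s_k)\in\mathcal L(\tilde\gamma)$. As $\gamma_k\in\mathcal L(\tilde\gamma)$ and $\|X\delta'\|_\infty=1$, this contradicts the first bound in (4.10).

Hence $\|X\delta\|_\infty\le1$, and the step is accepted as in Lemma 4.1. Therefore $\bar L=O(n)$ and $\nu_0\ge n/C$, and (4.4) is bounded below. □

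## 5 Sharpness Examples

An AU sequence started at a stationary point is constant. So conclusion (ii) of Theorem 4.5 fails whenever $Q$ has two local minimizers.

### 5.1 The constant 8

**Proposition 5.1.** *Let Assumption 1 hold with $\lambda>8$, and choose $\pi\in(0,1)$ with $\lambda':=(1-\pi)\lambda>8$. Let $p=1$, with $x_i=1$ for $i\le\pi n$ and $x_i=0$ otherwise, so that (A) holds. With probability tending to one, $Q$ has a strict local minimizer that is not global. For fixed algorithm parameters, no AU sequence started close enough to it converges to a global minimizer.*

*Proof.* Put $\phi=\delta^2-\kappa\delta$. By (3.1), (4.6) and (4.7), the coefficients of the polynomial $[Q(\tilde\gamma+(\delta,t))-Q(\tilde\gamma)]/n$ converge in probability to those of

$$\frac{\pi\delta^2}{\sigma^2}+\frac{\pi(\phi+t)^2+(1-\pi)t^2}\tau.$$

With $\delta=\kappa w$, this polynomial equals

$$\frac{\pi\kappa^2}{\sigma^2}\big[w^2+\lambda'w^2(1-w)^2\big]+\frac{(t+\pi\phi)^2}\tau.$$

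The bracket has derivative $2w[1+\lambda'(1-w)(1-2w)]$. The largest root of this derivative is

$$w_+=\big(3+\sqrt{1-8/\lambda'}\big)/4\in(3/4,1),$$

and it is simple. So the limit has a local minimizer at $w=w_+$, $t=-\pi\phi>0$, with positive definite Hessian and positive value. By the implicit function theorem, such a minimizer persists under small changes of the coefficients. This gives a strict local minimizer $\bar\gamma$ of $Q$ in the interior of $\Gamma$, with $Q(\bar\gamma)>Q(\tilde\gamma)$.

Choose a closed ball $B$ about $\bar\gamma$ on which $\bar\gamma$ is the only minimizer. The neighborhoods $U_\eta=\{\gamma\in B:Q(\gamma)<Q(\bar\gamma)+\eta\}$ shrink to $\bar\gamma$ as $\eta\downarrow0$. A step in $\beta$ has length at most $\|\nabla_\beta Q\|/L_{\min}$, and $s(\cdot)$ is continuous. So for small $\eta$, an iteration from $U_\eta$ stays in $B$. It then stays in $U_\eta$, because $Q$ does not increase. □

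### 5.2 The dimension

In the *one-way layout*, $n=pq$, and the $j$th coordinate vector of $\mathbb R^p$ is the predictor for each of the $q$ observations in group $j$. Thus $\ell=1/q=p/n$.

**Proposition 5.2.** *Let Assumption 1 hold in the one-way layout with $p/n\to0$. If $\ell\max_i\varepsilon_i^2\to\infty$ in probability, then with probability tending to one, $Q$ has at least two local minimizers.*

*Proof.* The limits (4.6) hold, since their proof used only $p/n\to0$. The residuals sum to zero in each group. So the mean of $\tilde z$ in group $j$ is

$$Z_j=\frac1q\sum_{i\text{ in group }j}e_i^2-\tilde\sigma^2,\qquad\text{and}\qquad\sum_jZ_j=0.$$

By (2.2),

$$Q(\tilde\gamma+(\delta,t))=\text{const}+q\sum_{j=1}^p\big[a\delta_j^2+b(\delta_j^2-\tilde\kappa\delta_j+t-Z_j)^2\big].$$

Let $i^*$ maximize $|\varepsilon_i|$, with ties broken uniformly at random, and let $i'$ be the cyclically next index in its group. By exchangeability, $E\varepsilon_{i'}^2\le\sigma^2$. Also $e_{i^*}^2+e_{i'}^2\ge(\varepsilon_{i^*}-\varepsilon_{i'})^2/2$. Labeling this group as group 1, we obtain $Z_1\to\infty$ in probability.

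Minimize $Q$ separately over the two closed subsets of $\Gamma$ given by $\delta_1\ge\tilde\kappa/2$ and $\delta_1\le\tilde\kappa/2$. At either minimizer,

$$t=\max\Big\{-\tilde\sigma^2,\ -\frac1p\sum_j(\delta_j^2-\tilde\kappa\delta_j)\Big\}\le\frac{\tilde\kappa^2}4.$$

Writing $\delta_1=\tilde\kappa/2+w$, the first summand becomes

$$a(\tilde\kappa/2+w)^2+b(w^2-Y)^2,\qquad Y=Z_1+\tilde\kappa^2/4-t\ge Z_1.$$

Changing $w$ from $0$ to either of $\pm\sqrt Y$ adds at most $a(Y+|\tilde\kappa|\sqrt Y)-bY^2$ to this summand. That quantity is negative with probability tending to one. Then neither minimizer has $w=0$, so they are distinct local minimizers of $Q$ on $\Gamma$. □

For this layout and any error law in Assumption 1 with $\lambda<2$, condition (B) and Proposition 5.2 differ only by the factor $\log n$.

Condition (A) reads $p=o(\sqrt n)$ for this layout, and the exponent cannot be raised under four moments alone. Indeed, take symmetric errors with $\Pr(|\varepsilon_1|>u)=u^{-4}(\log u)^{-2}$ for large $u$. Then $\mu_4<\infty$ and $\lambda=0$, while $\max_i\varepsilon_i^2$ has exact order $\sqrt n/\log n$ in probability. So conclusion (ii) of Theorem 4.5 fails when $p/(\sqrt n\log n)\to\infty$ and $p=o(n)$.

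### 5.3 Unrestricted data

**Proposition 5.3.** *For rational data with full-rank design and rational positive definite weights, deciding whether $Q^*$ is at most a given rational number is NP-hard.*

*Proof.* We use a standard type of reduction from SUBSET SUM. Given $w\in\mathbb N^p$ and $T\in\mathbb N$, this NP-complete problem asks whether $w^T\beta=T$ for some $\beta\in\{0,1\}^p$. Put $\eta=1/(2+4\|w\|_1)$.

For $i\le p$, let $\mathbf x_i$ be the $i$th coordinate vector and $(y_i,a_i,b_i,m_i)=(0,\eta^2/p,1,1)$. Add the observations $(\mathbf x,y)=(0,0)$ and $(w,T)$, both with identity weights. Then

$$Q=\sum_{i\le p}\Big[\frac{\eta^2}p\beta_i^2+(\beta_i-\beta_i^2-s)^2\Big]+s^2+(T-w^T\beta)^2+\big(T^2-(w^T\beta)^2-s\big)^2.$$

A solution of the instance, with $s=0$, gives $Q\le\eta^2$.

Conversely, $Q\le\eta^2$ implies $s\le\eta$, $|\beta_i(1-\beta_i)|\le2\eta$ and $|T-w^T\beta|\le\eta$. So some $\beta^*\in\{0,1\}^p$ has $\|\beta-\beta^*\|_\infty\le4\eta$. The integer $|T-w^T\beta^*|$ is then at most $\eta(1+4\|w\|_1)<1$, and so it is zero. □

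## 6 Conclusions

Under the conditions of Section 4, the AU method of [15] computes the SLS estimator itself, at a linear rate. With two-stage weights and under Assumptions 1 and 2, the OLS start succeeds with probability tending to one, and so does every start when the efficiency factor $1+\lambda$ is below 9. For each error law with a larger factor, some design satisfying these assumptions has a non-global local minimizer.

Several questions remain open. We have not treated $\lambda=8$, and particular designs may tolerate larger values of $\lambda$. We have not shown that the growth condition in (C), or the restriction $\lambda<2$ in (B), is necessary. Finally, Propositions 5.1 and 5.2 concern arbitrary initial points, and the OLS start may succeed in a wider range of dimensions.
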